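# An Exact Deletion Approach To Efficient Estimation In Models With Bounded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical likelihood weights use side information to lower the asymptotic variance of smooth statistics. We ask whether the same gain can come with a guarantee for every statistic and every sample size. When the expectations of $m$ bounded functions are known, we construct a rule that deletes $s$ of the $n$ observations and leaves an exactly i.i.d. sample. Averaging an estimator over the deletions preserves its expectation and increases no convex risk, relative to sample size $n-s$. The average also satisfies an oracle inequality. For fixed $m$ and $\sqrt n\ll s\ll n$, every estimator that is asymptotically linear in $L^1$ acquires the expansion given by empirical likelihood. For growing $m$, under a leverage condition, we determine the order of the number of deletions needed to remove the variance in a given fraction of the constraint directions. The thresholds are $m\sqrt n\,\sigma_i$, where the $\sigma_i^2$ are the covariance eigenvalues of the uniform distribution on the symmetric convex hull of the range of the standardized constraint function. The lower bound holds for all exact deletion rules with $s=o(n)$.

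**Key Words:** convex risk, empirical likelihood weights, Rao–Blackwellization, semiparametric efficiency, side information, U-statistics

## 1. Introduction

Let $\mathbf Z=(Z_1,\dots,Z_n)$ be an i.i.d. sample from a member $Q$ of a model $\mathscr Q$ on a standard Borel space $\mathscr Z$. Qin and Lawless (1994) showed that empirical likelihood (EL) makes efficient use of side information of the form $Eu(Z)=0$. Building on Zhang (1995) and others, Tan and Peng proposed computing the EL weights once and inserting them into any statistic of interest. They treated M-estimators, distribution functions, U-statistics and other differentiable functionals.

The justification is asymptotic and needs a separate argument for each class of statistics. It can also fail: with three or more constraints, EL weighting makes some U-statistics asymptotically worse (Section 5.3). We therefore ask: *can side information be passed to all statistics at once, with the full asymptotic gain and an exact guarantee against harm, and what does this cost?*

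We allow constraints involving $r\ge1$ observations.

**(A)** The function $u:\mathscr Z^r\to\mathbb R^m$ is measurable and symmetric in its arguments, and $\int u\,dQ^r=0$ for all $Q\in\mathscr Q$. It takes values in a known compact convex set $K=-K$ with nonempty interior.

A *deletion rule* uses the data and independent randomization to retain $k=n-s$ observations, denoted by $\mathbf Y$. Call it *exact* if $\mathbf Y\sim Q^k$ for every $Q\in\mathscr Q$. For a statistic $T$ on $\mathscr Z^k$, put
$$\hat T=E(T(\mathbf Y)\mid\mathbf Z).$$
This is a weighted average of $T$ over subsamples and does not involve $Q$. If the rule is exact, $\hat T$ has the same expectation as $T$. By Jensen's inequality,
$$E\phi(\hat T)\le E\phi(T(Z_1,\dots,Z_k))\quad\text{for every convex }\phi\ge0.\tag{1.1}$$

Uniform deletion is exact, but it ignores the side information. We show that an exact rule can extract all of it. The subsample mean of $u$ must keep its usual distribution, but it can be made almost unpredictable from $\mathbf Z$. Averaging then removes it.

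To describe the cost, let $\Sigma$ be the covariance matrix of the uniform distribution on $K$. Suppose that $r=1$ and that $W=\int uu^\top dQ$ is nonsingular. Let $\sigma_1^2\le\dots\le\sigma_m^2$ be the eigenvalues of $W^{-1}\Sigma$, and put
$$c_i=m\sqrt n\,\sigma_i.\tag{1.2}$$
Under the volume and leverage conditions of Theorem 4.3, and with $s=o(n)$, our rule removes the variance in the directions with $c_i\ll s$. In the directions with $c_i\gg s$, no exact rule removes more than $o(m)$ of the standardized variance in total. We do not determine the best constants when $s$ and $c_i$ have the same order.

Among earlier results, Yuan *et al.* (2012) studied EL-weighted U-statistics. Wang and Peng (2023) proved efficiency of EL-weighted linear functionals with a growing number of constraints, for example with $m^4=o(n)$ for known marginals. Avramidis and Wilson (1993) obtained unbiased control variate estimators of a mean by sample splitting. These methods do not give (1.1) for general $T$, and we know of no earlier method that combines (1.1) with efficiency for general bounded constraints. The closest finite-sample theory is that of Hoeffding (1977), who described the unbiased estimators of zero in these models. Lemma 4.1 below is in the spirit of his work.

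Our construction borrows the auxiliary momentum of Hamiltonian Monte Carlo, in a form close to the Laplace momentum of Nishimura, Dunson and Lu (2020). The momentum has the $K$-norm distribution of Hardt and Talwar (2010), in whose work on differential privacy the same geometry governs the error. Dwivedi *et al.* (2019) and Smirnov and Vershynin (2026) discard observations to reduce discrepancy, and the latter also control a running sum through an auxiliary density. Their retained points are more balanced than an i.i.d. sample, whereas ours must remain i.i.d.

Section 2 gives examples, and Section 3 constructs the rule. Section 4 proves the oracle inequality, efficiency and the lower bound. Section 5 treats statistical functionals. Throughout, $|\cdot|$ is the Euclidean norm and $\|X\|_q=(E|X|^q)^{1/q}$.

## 2. Examples of bounded side information

These examples apply the theorems of Section 4. In each, $s=o(n)$.

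**Example 2.1.** Suppose that each of $m$ binary attributes has known prevalence $1/2$. Take $\mathscr Z=\{-1,1\}^m$, $u(z)=z$ and $K=[-1,1]^m$, so that $\Sigma=I_m/3$. Assume that $m\log(2m)=o(n)$ and that the eigenvalues of $W$ stay between two positive constants. Then every $c_i$ has order $m\sqrt n$. The information can be used exactly, at the cost of a vanishing fraction of the sample, if and only if $m=o(\sqrt n)$.

**Example 2.2.** Consider an $M\times M$ table with known uniform marginals, a discrete version of the model of Bickel, Ritov and Wellner (1991). Let $u$ consist of the first $M-1$ centered row indicators and the first $M-1$ centered column indicators. Take for $K$ the product of two $\ell_1$ balls of radius 2. Its volume is $4^m$ times that of the convex hull of the range of $u$, and $\Sigma=8I_m/\{M(M+1)\}$.

Assume that $M\to\infty$, that $M\log M=o(n)$, and that the maximal correlation between row and column is bounded away from one. Then all but two eigenvalues of $W$ have order $1/M$, and $\sup u^\top W^{-1}u=O(M)$. The threshold is $\sqrt{Mn}$. Comparison with Example 2.1 shows that the number of constraints alone does not determine the cost.

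**Example 2.3.** Independence of $G$ and $H$, with unknown marginals, is expressed by the kernels
$$(\mathbf 1_A(G_1)-\mathbf 1_A(G_2))(\mathbf 1_B(H_1)-\mathbf 1_B(H_2))$$
of order two. Let $A$ and $B$ range over countable generating algebras. The first-order projections then span a dense subspace of the interactions. Theorem 4.2 replaces an influence function by its additive part, which is efficient under independence.

**Example 2.4.** Let $Z=\mu+\varepsilon$ with $\varepsilon$ symmetric about zero. Tan and Peng meet this model in their random effects example, where their theory needs $\mu$ to be known. For unknown $\mu$, use the symmetrizations of
$$\sin\{aZ_1+bZ_2-(a+b)Z_3\},\qquad a,b\text{ rational}.$$
These have mean zero under every symmetric law. If $\varphi$ is the characteristic function of $\varepsilon$, their first-order projections are
$$\varphi(b)\varphi(a+b)\sin(a\varepsilon)+\varphi(a)\varphi(a+b)\sin(b\varepsilon)-\varphi(a)\varphi(b)\sin\{(a+b)\varepsilon\}.$$

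Suppose that $\varphi$ has no zeros, and that $\varepsilon$ has finite variance and finite Fisher information, with score $\ell=-f'/f$. An odd function $w\in L^2$ is orthogonal to all these projections exactly when $E\{w(\varepsilon)\sin t\varepsilon\}/\varphi(t)$ is additive in $t$. By continuity it is then linear. Since $E\{\ell(\varepsilon)\sin t\varepsilon\}=t\varphi(t)$, this means that $w$ is a multiple of $\ell$.

Theorem 4.2 therefore turns the sample mean into an estimator with the efficient influence function $\ell/E\ell^2$. Like the estimator of Stone (1975), it is adaptive at such laws. In addition, at every symmetric law and for every convex loss, it is at least as good as the mean of $n-s$ observations.

## 3. The deletion rule and its computational complexity

Assume (A), $s=rL$ for an integer $L\ge1$, and $k\ge r$. For an index set $I$, let $Z_I$ be the corresponding tuple of observations and $U(I)$ the U-statistic with kernel $u$ computed from it. Write $U_N=U(\{1,\dots,N\})$.

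Let $\|\cdot\|$ be the norm with unit ball $2K$, so that $\|u\|\le1/2$. Let $v(p)$ be its gradient at $p$, set to zero on the null set where the gradient does not exist. Then $|v(p)^\top y|\le\|y\|$.

Let $\gamma$ be the probability density proportional to $e^{-\|p\|}$. It is the density of a uniform point of $2K$ multiplied by an independent Gamma$(m+1)$ variable. It therefore has mean zero and covariance
$$4(m+1)(m+2)\Sigma\le25m^2\Sigma.\tag{3.1}$$

Start from $I_0=\{1,\dots,n\}$ and an independent $p_0\sim\gamma$. One step from the state $(I,p)$ has two parts.

1. Choose an $r$-element set $J\subset I$ with probability
$$\binom{|I|}{r}^{-1}\Big[1+v(p)^\top\{u(Z_J)-U(I\setminus J)\}\Big].\tag{3.2}$$
2. Put $a=U(I\setminus J)$. Move to $(I\setminus J,\;p+\Delta a)$, where $\Delta>0$ solves
$$\int_0^\Delta\exp(\|p\|-\|p+xa\|)\,dx=1.\tag{3.3}$$

The numbers (3.2) are nonnegative. They sum to one because $u(Z_J)$ and $U(I\setminus J)$ both average to $U(I)$ over $J$. The integrand in (3.3) lies between $e^{-x\|a\|}$ and $e^{x\|a\|}$, and $\|a\|\le1/2$. Integrating these bounds shows that $\Delta$ exists, is unique, and satisfies
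$$|\Delta-1|\le\|a\|.\tag{3.4}$$

Run $L$ steps, obtaining $(I_t,p_t)$ for $1\le t\le L$. Finally, choose $t$ uniformly from $\{1,\dots,L\}$ and retain a uniformly chosen $k$-element subset of $I_t$.

**Lemma 3.1.** *For every $Q\in\mathscr Q$ and every $t$, the pair $(Z_{I_t},p_t)$ has law $Q^{n-rt}\otimes\gamma$. Given this pair, the block deleted at step $t$ has density $1+\lambda_t^\top u$ with respect to $Q^r$, where $\lambda_t$ is a bounded function of the pair. In particular, the rule is exact.*

*Proof.* Fix $a$ with $\|a\|\le1/2$. We first show that $\Phi_a(p)=p+\Delta a$ is a bijection carrying the density $(1-v^\top a)\gamma$ to $\gamma$. This is trivial for $a=0$.

Otherwise, on a line parallel to $a$, put $g(x)=\gamma(p+xa)$ and $G(x)=\int_{-\infty}^xg$. Equation (3.3) says that $\Phi_a$ sends $x$ to the point $x'$ for which
$$G(x')=G(x)+g(x).$$
Since $|g'|\le g/2$, the right side is strictly increasing, and it has the same limits as $G$ at $\pm\infty$. Thus $\Phi_a$ is a bijection of the line that carries the density $g+g'$ to $g$. On almost every such line, $g+g'=(1-v^\top a)g$ almost everywhere. Fubini's theorem proves the claim.

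Now assume the assertion before a step, with $N$ observations remaining. Fix the positions $J$ to be deleted. With respect to $Q^N$ and Lebesgue measure, the joint density of the data, $p$ and this choice is
$$\binom Nr^{-1}\{1-v(p)^\top a\}\gamma(p)\left\{1+\frac{v(p)^\top u(z_J)}{1-v(p)^\top a}\right\}.$$
Here $a$ depends only on the retained observations. Change variables to $p'=\Phi_a(p)$ and sum over $J$. The density of the retained tuple, $p'$ and the deleted block becomes
$$\gamma(p')\{1+\lambda^\top u(z_J)\},$$
where $\lambda=v/(1-v^\top a)$ is evaluated at $\Phi_a^{-1}(p')$. The last factor integrates to one over $z_J$, by (A). This completes the induction. The final selection is independent and uniform, so it preserves the product law. ∎

One run of the rule will suffice. Define
$$\tilde T=\frac1L\sum_{t=1}^L\binom{|I_t|}{k}^{-1}\sum_{S\subset I_t,\ |S|=k}T(Z_S).\tag{3.5}$$
This is the conditional expectation of $T(\mathbf Y)$ given the data and the run. Hence it satisfies (1.1), and $\hat T=E(\tilde T\mid\mathbf Z)$.

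For a general $T$ the inner average in (3.5) must be enumerated or simulated. For a sample mean it is explicit, and $\tilde T$ is the weighted mean with weights
$$\tilde\pi_j=\frac1L\sum_{t=1}^L\frac{\mathbf 1[j\in I_t]}{|I_t|}.\tag{3.6}$$

Let $r=1$. Sampling from (3.2) by rejection takes two trials on average. For the sets $K$ in Examples 2.1 and 2.2, the exponent in (3.3) is piecewise linear with $O(m)$ pieces, so $\Delta$ is explicit after sorting. The weights then cost $O(nm+sm\log(2m))$ expected operations, counting exponentials and logarithms as single operations. By comparison, one dense Newton iteration for the EL weights costs order $nm^2+m^3$.

## 4. Efficiency and its cost

Our first result compares $\tilde T$ with every linear correction of $T$ by the side information. It needs no smoothness of $T$.

**Theorem 4.1.** *Assume (A) and use the rule of Section 3. For every $Q\in\mathscr Q$, real statistic $T\in L^2(Q^k)$, $\theta\in\mathbb R$ and $\beta\in\mathbb R^m$,*
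$$\|\hat T-\theta\|_2\le\|\tilde T-\theta\|_2\le\|T-\theta-\beta^\top U_k\|_2+\frac{10rm}{s}(\beta^\top\Sigma\beta)^{1/2}+\rho(\beta),$$
*where $\rho(\beta)^2=\max_{k\le N\le n}E\{\|U_N\|^2(\beta^\top U_N)^2\}$. If $r=1$, then $\rho(\beta)\le(m\,\beta^\top W\beta)^{1/2}/k$.*

*Proof.* The first inequality is Jensen's. The map $T\mapsto\tilde T$ is linear and, by exactness, a contraction in $L^2$. It therefore suffices to bound the image of $\beta^\top U_k$, which is $L^{-1}\sum_t\beta^\top U(I_t)$.

Since $p_t-p_{t-1}=\Delta_tU(I_t)$,
$$\frac1L\sum_{t=1}^LU(I_t)=\frac{p_L-p_0}{L}+\frac1L\sum_{t=1}^L(1-\Delta_t)U(I_t).$$
Both $p_0$ and $p_L$ have density $\gamma$. By (3.1), the first term contributes at most $10m(\beta^\top\Sigma\beta)^{1/2}/L$. By (3.4) and Lemma 3.1, the second contributes at most $\rho(\beta)$.

Let $r=1$. John's theorem for symmetric convex bodies gives an inner-product norm with $|y|_*\le2\|y\|\le\sqrt m\,|y|_*$ for all $y$. In particular $|u|_*\le1$. Put $A=\beta^\top u(Z)$. Expanding the sums gives
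$$N^4E\{|U_N|_*^2(\beta^\top U_N)^2\}=NE(A^2|u|_*^2)+N(N-1)\{EA^2\,E|u|_*^2+2|E(Au)|_*^2\}\le3N^2EA^2.$$
The bound on $\rho$ follows. ∎

Now let $u_1,u_2,\dots$ be a finite or infinite list of symmetric kernels of a fixed order $r$. Assume that they are bounded by one and have mean zero throughout $\mathscr Q$. Fix $Q\in\mathscr Q$, and define the first-order projections
$$g_i(z)=rEu_i(z,Z_2,\dots,Z_r).$$
Let $\Pi$ be the orthogonal projection in $L^2(Q)$ onto their closed span.

At sample size $n$, use the first $m_n$ kernels and $K=[-1,1]^{m_n}$. Here $m_n$ is the length of the list if it is finite, and $m_n\to\infty$ otherwise.

**Theorem 4.2.** *Suppose that $m_n\sqrt n=o(s)$ and $s=o(n)$. Let $q\in\{1,2\}$, and let $\psi\in L^2(Q)$ have mean zero. If*
$$\Big\|T_k-\theta-\frac1k\sum_{j=1}^k\psi(Z_j)\Big\|_q=o(k^{-1/2}),$$
*then*
$$\Big\|\tilde T_k-\theta-\frac1n\sum_{j=1}^n(\psi-\Pi\psi)(Z_j)\Big\|_q=o(n^{-1/2}).$$
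*The same holds for $\hat T_k$.*

*Proof.* Put $\psi_0=\psi-\Pi\psi$. Given $\epsilon>0$, choose a finitely supported $\beta$ with $\|\Pi\psi-\beta^\top g\|_2<\epsilon$. Hoeffding's decomposition of $\beta^\top U_k$ gives
$$T_k-\theta=\frac1k\sum_{j=1}^k\psi_0(Z_j)+\beta^\top U_k+R_k,\qquad\limsup\sqrt n\,\|R_k\|_q\le\epsilon.$$
We transform the three terms separately. The bound on $R_k$ is preserved by contraction.

The coordinates of $U_N$ have fourth moments $O(N^{-2})$, uniformly over the list. Thus $\rho(\beta)^2=O(m_n/n^2)$. By Theorem 4.1, the image of $\beta^\top U_k$ is $o(n^{-1/2})$ in $L^2$.

For the first term, let $S_t=\sum_{j\in I_t}\psi_0(Z_j)$. By Lemma 3.1,
$$E(S_{t-1}-S_t\mid Z_{I_t},p_t)=\lambda_t^\top E(\psi_0g)=0.$$
Given $(Z_{I_t},p_t)$, the later retained tuples and momenta are independent of the block just deleted. Hence $E(S_0-S_t\mid Z_{I_t},p_t)=0$, and
$$E(S_0-S_t)^2=ES_0^2-ES_t^2=rt\|\psi_0\|_2^2.$$
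Consequently, uniformly in $t\le L$,
$$\Big\|\frac{S_t}{|I_t|}-\frac{S_0}n\Big\|_2\le\Big(\frac{\sqrt s}k+\frac{s}{k\sqrt n}\Big)\|\psi_0\|_2=o(n^{-1/2}).$$
Average over $t$ and let $\epsilon\downarrow0$. Conditioning on $\mathbf Z$ gives the assertion for $\hat T_k$. ∎

For finitely many constraints with $r=1$ and nonsingular $W$, the new influence function is $\psi-E(\psi u^\top)W^{-1}u$. This is the efficient influence function in Theorems 4.2 and 5.1 of Tan and Peng. In particular, the result covers M-estimators with discontinuous estimating functions whenever their Bahadur expansion holds in $L^1$.

We turn to the number of deletions. For the rest of this section, $r=1$ and $\mathscr Q$ consists of all distributions under which $u$ has mean zero. Fix $Q\in\mathscr Q$ with nonsingular $W$.

Write $S_{\mathbf Z}$ and $S_{\mathbf Y}$ for the sums of $u$ over the full and retained samples. For an exact rule, define
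$$\hat u=E(S_{\mathbf Y}/k\mid\mathbf Z),\qquad\mathscr R=\frac nm\,E(\hat u^\top W^{-1}\hat u).$$
This is the fraction of the removable variance that remains, averaged over the $m$ constraint directions. Uniform deletion has $\mathscr R=1$. The EL weights, which make the weighted mean of $u$ vanish, correspond to the value zero.

The objects $\mathscr Z,u,m,K,Q$ may now depend on $n$. Let $K_0$ be the closed convex hull of $u(\mathscr Z)$. We need two conditions.

**(B1)** For a constant $A$, $\operatorname{vol}K\le A^m\operatorname{vol}K_0$.

**(B2)** The maximal leverage $b^2=\sup_zu(z)^\top W^{-1}u(z)$ satisfies $b^2\log(2m)=o(n)$.

Condition (B1) always holds for $K=\operatorname{conv}(K_0\cup-K_0)$. Indeed, this set lies in $K_0-K_0$, whose volume is at most $4^m\operatorname{vol}K_0$ (Rogers and Shephard, 1957).

**Theorem 4.3.** *Assume (A) with $r=1$, (B1), (B2) and $s=o(n)$. Let $c_i$ be given by (1.2), and let $d=d_n$ be an integer.*

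*(a) If $1\le d\le m$ and $c_d=o(s)$, the rule of Section 3 has $\mathscr R\le1-d/m+o(1)$.*

*(b) If $0\le d<m$ and $s=o(c_{d+1})$, every sequence of exact deletion rules has $\mathscr R\ge1-d/m-o(1)$.*

Two lemmas precede the proof. The first shows that every exact rule deletes observations from a linear tilt of $Q$, and that the tilt is nonnegative on the whole sample space. We list the retained and the deleted observations in random order, which affects neither exactness nor $\mathscr R$.

**Lemma 4.1.** *For any exact rule, the conditional law of each deleted observation given $\mathbf Y$ is $\{1+\lambda(\mathbf Y)^\top u\}\,dQ$, where*
$$1+\lambda(\mathbf Y)^\top u(z)\ge0\ \text{ for all }z\in\mathscr Z,\qquad E\lambda(\mathbf Y)=0.$$
*In particular, $E(S_{\mathbf Z}-S_{\mathbf Y}\mid\mathbf Y)=sW\lambda(\mathbf Y)$.*

*Proof.* For $y\in\mathscr Z^k$ and $w\in\mathscr Z^s$, apply the rule to a random permutation of $(y,w)$. Let $F(y,w)$ be $\binom nk$ times the probability that it retains the entries coming from $y$. Then $F$ is bounded, nonnegative and symmetric in the entries of $w$. Under any sampling law $R$, it is the joint density of the retained and deleted tuples with respect to $R^n$. We claim that
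$$\int F(y,w)\,dR^s(w)=1\quad\text{for all }y\in\mathscr Z^k,\ R\in\mathscr Q.\tag{4.1}$$

Since $Eu=0$ and $W$ is nonsingular, zero is interior to the convex hull of $u(\mathscr Z)$. Any finite set of points is therefore among the atoms of some finitely supported $R_0\in\mathscr Q$. Choose $R_0$ to charge the entries of $y$. Exactness gives (4.1) for $(1-\epsilon)R+\epsilon R_0$, since $y$ then has positive probability. Letting $\epsilon\downarrow0$ proves the claim.

Fix $y$. The conditional density of one deleted observation is
$$f(z)=\int F(y,z,w_2,\dots,w_s)\,dQ^{s-1}\ge0.$$
Apply (4.1) to $(1-\epsilon)Q+\epsilon R$ and differentiate at zero. This gives $\int f\,dR=1$ for all $R\in\mathscr Q$.

Let $\nu$ be a finitely supported signed measure that annihilates $1$ and $u$. If $R_0\in\mathscr Q$ charges its support, then $R_0+\epsilon\nu\in\mathscr Q$ for small $\epsilon$, so $\int f\,d\nu=0$. By linear algebra, $f$ is an affine function of $u$ on all of $\mathscr Z$. Its constant term is $\int f\,dQ=1$. Finally, $E\lambda(\mathbf Y)=0$ because $ES_{\mathbf Z}=ES_{\mathbf Y}=0$. ∎

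The second lemma bounds the information that such a tilt can carry. Write $h$ for differential entropy and $\operatorname{MI}$ for mutual information. We use two published results.

- Fathi (2018, Theorem 1.1): let $X,X'\in\mathbb R^m$ have finite second moments and entropies, with $EX=0$. Then
$$h(X)+h(X')\le\sup E(X^\top X')+m\log(2\pi),\tag{4.2}$$
where the supremum is over all couplings.
- Klartag and Lehec (2025, Theorem 1.2): for a universal $c>0$, every convex body $K\subset\mathbb R^m$ with covariance matrix $\Sigma$ satisfies
$$\operatorname{vol}K\ge c^m(\det\Sigma)^{1/2}.\tag{4.3}$$

**Lemma 4.2.** *Assume (B1). Let $\eta$ be a mean zero random vector with $1+\eta^\top y\ge0$ for all $y\in K_0$. Let $X=\eta+m^{-1}\Sigma^{-1/2}G$, where $G$ is an independent standard normal vector. Then $\operatorname{MI}(\eta;X)\le Cm$, where $C$ depends only on $A$.*

*Proof.* The vector $\eta$ is bounded because zero is interior to $K_0$. By Markov's inequality, the set $B=\{y\in K:y^\top\Sigma^{-1}y\le2m\}$ has at least half the volume of $K$.

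The function $y_0\mapsto\operatorname{vol}\{(B+y_0)\cap K_0\}$ vanishes outside $2K$ and has integral $\operatorname{vol}B\operatorname{vol}K_0$. Hence some $B'=(B+y_0)\cap K_0$ satisfies
$$\operatorname{vol}B'\ge2^{-m-1}\operatorname{vol}K_0\ge\{c/(4A)\}^m(\det\Sigma)^{1/2},$$
by (B1) and (4.3).

Let $V$ be uniform on $B'$ and put $X'=-mV$. Any coupling of $X$ and $X'$ extends to one of $(\eta,G)$ and $V$. Under it,
$$E(X^\top X')=-mE(\eta^\top V)-E\{G^\top\Sigma^{-1/2}(V-y_0)\}\le m+\sqrt2\,m.$$
Since $h(X')=m\log m+\log\operatorname{vol}B'$, inequality (4.2) gives
$$h(X)\le C'm-m\log m-\tfrac12\log\det\Sigma,$$
with $C'$ depending only on $A$. The mutual information is $h(X)$ minus the entropy of the noise. That entropy equals $\frac m2\log(2\pi e)-m\log m-\frac12\log\det\Sigma$, which proves the lemma. ∎

*Proof of Theorem 4.3.* After a linear change of coordinates we may assume $W=I_m$. Note that $m\le b^2=o(n)$.

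(a) Let $e_i$ be orthonormal eigenvectors of $\Sigma$, with eigenvalues $\sigma_i^2$. For $i\le d$, apply Theorem 4.1 with $T=e_i^\top U_k$, $\theta=0$ and $\beta=e_i$. It gives
$$\sqrt n\,\|e_i^\top\hat u\|_2\le10c_d/s+\sqrt{mn}/k\to0.$$
For $i>d$, exactness gives $nE(e_i^\top\hat u)^2\le n/k$. Sum over $i$.

(b) Let $P$ be the orthogonal projection onto the span of $e_{d+1},\dots,e_m$. Put
$$x=n^{-1/2}S_{\mathbf Y},\qquad\xi=sn^{-1/2}P\lambda(\mathbf Y)=n^{-1/2}E\{P(S_{\mathbf Z}-S_{\mathbf Y})\mid\mathbf Y\}.$$
Then $E\xi=0$ and $E|\xi|^2\le4m$. We will prove that
$$E(x^\top\xi)=o(m).\tag{4.4}$$
This suffices. Indeed, conditioning first on $\mathbf Y$ and then on $\mathbf Z$,
$$\frac kn(m-d)+E(x^\top\xi)=\frac1nE(S_{\mathbf Y}^\top PS_{\mathbf Z})=\frac knE(\hat u^\top PS_{\mathbf Z})\le\frac{m\mathscr R+m-d}{2}.$$

*Step 1: correlation with $x$ requires information.* Let $\hat W=n^{-1}\sum_{j\le k}u(Y_j)u(Y_j)^\top$. Its summands are independent and positive semidefinite, with norm at most $b^2/n$, and $E\hat W\le I_m$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) and (B2) give
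$$\epsilon_n:=\Pr\{\lambda_{\max}(\hat W)>3\}\le m(e/3)^{3n/b^2}\to0.$$
Put $x'=x\mathbf 1[\lambda_{\max}(\hat W)\le3]$. Since $E|x|^4\le3m^2+b^2m/n$,
$$|E\{(x-x')^\top\xi\}|\le2\sqrt m\,(\epsilon_nE|x|^4)^{1/4}=o(m).\tag{4.5}$$

The inequality $e^{t-t^2/2}\le1+t+t^2/2$ holds for all real $t$. Applying it to each observation yields $E\exp(w^\top x-w^\top\hat Ww/2)\le e^{|w|^2/2}$. Hence
$$E\exp(w^\top x'-2|w|^2)\le1+\epsilon_n,\qquad w\in\mathbb R^m.$$

Let $O$ be any square-integrable random vector jointly distributed with $\mathbf Y$. The variational formula for relative entropy bounds $\operatorname{MI}(\mathbf Y;O)$ below by $tE(x'^\top O)-2t^2E|O|^2-\epsilon_n$, for every real $t$. If $E|O|^2\le7m$, optimizing over $t$ gives
$$\operatorname{MI}(\mathbf Y;O)\ge\frac{\{E(x'^\top O)\}^2}{56m}-\epsilon_n.\tag{4.6}$$

*Step 2: many scales fit into one tilt.* Put $\delta=s/c_{d+1}\to0$ and $H=\lfloor\log_2(1/\delta)\rfloor$. Take independent copies $\mathbf Y^1,\dots,\mathbf Y^H$ of $\mathbf Y$, with corresponding $x'_j$ and $\xi_j$. By Lemma 4.1,
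$$\eta=\sum_{j=1}^H2^{-j}\lambda(\mathbf Y^j)$$
satisfies the hypotheses of Lemma 4.2. For the vector $X$ of that lemma, with $G$ independent of all the copies,
$$sn^{-1/2}PX=\sum_{j=1}^H2^{-j}\xi_j+\zeta.$$
Here $\zeta$ is an independent centered normal vector with $E|\zeta|^2\le\delta^2m$. Define
$$O_j=\xi_j+\sum_{i>j}2^{j-i}\xi_i+2^j\zeta.$$
This is a function of $X,\mathbf Y^1,\dots,\mathbf Y^{j-1}$. Its summands are independent and centered, and $2^j\delta\le1$. Therefore
$$E|O_j|^2\le16m/3+m\le7m,\qquad E(x_j'^\top O_j)=E(x'^\top\xi).$$

Lemma 4.2, the chain rule, independence of the copies and (4.6) now give
$$Cm\ge\operatorname{MI}(\mathbf Y^1,\dots,\mathbf Y^H;X)\ge\sum_{j=1}^H\operatorname{MI}(\mathbf Y^j;O_j)\ge H\left[\frac{\{E(x'^\top\xi)\}^2}{56m}-\epsilon_n\right].$$
Since $H\to\infty$, we obtain $E(x'^\top\xi)=o(m)$. With (4.5), this proves (4.4). ∎

**Remark 4.1.** Boundedness cannot be dropped from (A). The proof of Lemma 4.1 needs only that $W$ be finite and nonsingular. If $u$ is scalar and unbounded, the positivity condition forces $\lambda(\mathbf Y)$ to have one sign. As its mean is zero, it vanishes almost surely. Then $E(\hat uS_{\mathbf Z})=W$, and the Cauchy–Schwarz inequality gives $\mathscr R\ge1$ for every exact rule and all $n>s$. This agrees with the bounded completeness theorem of Hoeffding (1977).

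## 5. Exact guarantees for statistical functionals

### 5.1 Linear functionals

The weights (3.6) are nonnegative and sum to one. For every $\psi$, the estimator $\sum_j\tilde\pi_j\psi(Z_j)$ has no larger convex risk than the mean of $k$ values of $\psi$. The next result shows that, for a fixed number of constraints, no other way of choosing weights avoids the condition $s\gg\sqrt n$.

**Theorem 5.1.** *Let $Q$ be nonatomic, and let $u:\mathscr Z\to\mathbb R$ be bounded, with mean zero and positive variance. Let $\pi_j\ge0$ be random weights summing to one. Suppose that*
$$E\phi\Big(\sum_{j=1}^n\pi_j\mathbf 1_B(Z_j)\Big)\le E\phi\Big(\frac1k\sum_{j=1}^k\mathbf 1_B(Z_j)\Big)$$
*for all measurable $B$ and convex $\phi\ge0$. If $\sum_j\pi_ju(Z_j)=o_p(n^{-1/2})$, then $(n-k)/\sqrt n\to\infty$.*

*Proof.* Partition $\mathscr Z$ into $M$ sets of probability $1/M$. Sum the hypothesis over these sets with $\phi(x)=(x-1/k)_+$. This function is superadditive on $[0,\infty)$, so
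$$E\sum_j(\pi_j-1/k)_+\le\frac1{kM}\binom k2.$$
Letting $M\to\infty$ shows that $\pi_j\le1/k$ almost surely. Thus $\sum_j|\pi_j-1/n|\le2s/k$, and the weighted and unweighted means of $u$ differ by at most $2\sup|u|\,s/k$. If $s=O(\sqrt n)$ along a subsequence, this contradicts the central limit theorem for the unweighted mean. ∎

### 5.2 The distribution function

Let $Z$ be real with distribution function $F$. Let $F_n$ be the empirical distribution function, and put $\tilde F(z)=\sum_j\tilde\pi_j\mathbf 1[Z_j\le z]$.

**Theorem 5.2.** *Under (A), for all $t>0$,*
$$\Pr\big(\sqrt k\,\sup_z|\tilde F(z)-F(z)|>t\big)\le2e^{1-2t^2}.$$
*If also $r=1$, $u$ is fixed, $W$ is nonsingular and the rule is chosen as in Theorem 4.2, then uniformly in $z$,*
$$\tilde F(z)=F_n(z)-E\{\mathbf 1[Z\le z]u(Z)^\top\}W^{-1}U_n+o_p(n^{-1/2}).$$

*Proof.* Let $\tilde D$ and $D$ be the uniform errors of $\tilde F$ and $F_k$. Massart's (1990) inequality says that $\Pr(2kD^2>x)\le2e^{-x}$ for $x\ge0$. We may assume that $a=2t^2-1\ge0$. Inequality (1.1) gives
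$$\Pr(2k\tilde D^2>a+1)\le E(2k\tilde D^2-a)_+\le E(2kD^2-a)_+\le2e^{-a}.$$

The expansion holds pointwise by Theorem 4.2. The modulus of continuity for the semimetric $|F(z)-F(z')|$ is a convex functional. By (1.1), its expectation for $\sqrt k(\tilde F-F)$ is at most its expectation for $\sqrt k(F_k-F)$. Thus $\sqrt n(\tilde F-F)$ is asymptotically equicontinuous. So is its claimed linear approximation, and the convergence is uniform. ∎

Hence $\tilde F$ has the expansion that Tan and Peng give for the EL-weighted distribution function. It also obeys a finite-sample bound that does not involve $m$ or $W$.

### 5.3 U-statistics

If $T$ is a U-statistic, then $\tilde T$ is the average of the same U-statistic over $I_1,\dots,I_L$. It is exactly unbiased and satisfies (1.1), whatever the order or degeneracy of the kernel. Theorem 4.2 applies to every fixed square-integrable kernel.

The EL weights $\pi_{nj}$ give no such protection, even asymptotically. Let $r=1$, let $u$ be fixed and bounded with nonsingular $W$, and take the kernel $\omega(z,z')=u(z)^\top W^{-1}u(z')$. Its ordinary U-statistic has mean zero and variance $2m/\{n(n-1)\}$. Since $\sum_j\pi_{nj}u(Z_j)=0$ and $\max_j|n\pi_{nj}-1|=o_p(1)$,
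$$\sum_{i\ne j}\pi_{ni}\pi_{nj}\omega(Z_i,Z_j)=-\sum_j\pi_{nj}^2\omega(Z_j,Z_j)=-\frac mn+o_p(n^{-1}).$$
After scaling by $n$, the limiting second moments are $m^2$ with EL weights and $2m$ without them. EL weighting is therefore harmful here when $m\ge3$. For $\tilde T$ with $s=o(n)$, the scaled second moment is at most $2m+o(1)$.

## REFERENCES

Avramidis, A.N. and Wilson, J.R. (1993), "A splitting scheme for control variates," *Oper. Res. Lett.*, 14, 187–198.

Bickel, P.J., Ritov, Y. and Wellner, J.A. (1991), "Efficient estimation of linear functionals of a probability measure P with known marginal distributions," *Ann. Statist.*, 19, 1316–1346.

Dwivedi, R., Feldheim, O.N., Gurel-Gurevich, O. and Ramdas, A. (2019), "The power of online thinning in reducing discrepancy," *Probab. Theory Related Fields*, 174, 103–131.

Fathi, M. (2018), "A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure," *Electron. Commun. Probab.*, 23; arXiv:1806.06389.

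Hardt, M. and Talwar, K. (2010), "On the geometry of differential privacy," *Proc. 42nd ACM Symposium on Theory of Computing*, 705–714.

Hoeffding, W. (1977), "Some incomplete and boundedly complete families of distributions," *Ann. Statist.*, 5, 278–291.

Klartag, B. and Lehec, J. (2025), "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, 35; arXiv:2412.15044.

Massart, P. (1990), "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 18, 1269–1283.

Nishimura, A., Dunson, D.B. and Lu, J. (2020), "Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods," *Biometrika*, 107, 365–380.

Qin, J. and Lawless, J. (1994), "Empirical likelihood and general estimating equations," *Ann. Statist.*, 22, 300–325.

Rogers, C.A. and Shephard, G.C. (1957), "The difference body of a convex body," *Arch. Math.*, 8, 220–233.

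Smirnov, G. and Vershynin, R. (2026), "Discrepancy and Fisher information," arXiv:2605.13107.

Stone, C.J. (1975), "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, 3, 267–284.

Tan, F. and Peng, H. (n.d.), "An easy empirical likelihood approach to efficient estimation in models with side information."

Tropp, J.A. (2012), "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 12, 389–434.

Wang, S. and Peng, H. (2023), "Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints," arXiv:2302.14768.

Yuan, A., He, W., Wang, B. and Qin, G. (2012), "U-statistic with side information," *J. Multivariate Anal.*, 111, 20–38.

Zhang, B. (1995), "M-estimation and quantile estimation in the presence of auxiliary information," *J. Statist. Plann. Inference*, 44, 77–94.
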